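# Near-Optimal Clustered Sampling: A Constant-Factor Approximation for Client Selection and Min-Sum Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This work addresses the choice of the clusters in clustered sampling for federated learning (FL). Existing schemes are guaranteed to improve on multinomial sampling, but not to approach the smallest achievable variance. Minimizing this variance is an instance of *min-sum clustering*. For an arbitrary number of clusters, a constant-factor approximation of this problem has been a long-standing open question, and the best known factor in metric spaces is logarithmic. We give a deterministic polynomial-time constant-factor approximation for every metric and every fixed power of a metric, including squared Euclidean distances. It uses no additional cluster and discards no point. As a consequence, given the distances between client updates, the server can compute an unbiased scheme whose variance is within a universal constant of the best clustered scheme with the same number of sampled clients. The same scheme is within a universal constant of every equal-weight repulsive scheme, including determinantal and pivotal sampling.

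## 1. Introduction

In federated learning (FL), clients train a common model while their data stay local. Since communication is expensive, the server contacts only $m$ of the $n$ clients at each iteration. The aggregated model is then a random estimate of the model obtained with full participation, and its variance is the price of the saved communication.

Fraboni et al. (2021) introduced *clustered sampling*, which draws the $m$ clients from $m$ different distributions. They proved that every unbiased choice of these distributions has a variance at most that of multinomial (MD) sampling. They also proposed a choice based on hierarchical clustering of the client updates. Their analysis leaves two questions open. Can the server efficiently find distributions that are nearly the best possible? And could a more elaborate form of repulsion between similar clients do much better than clustering?

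The first question leads to a classical problem. The variance of clustered sampling is a sum of squared distances over the pairs that share a cluster, and minimizing such a sum is *min-sum clustering* (Sahni & Gonzalez, 1976). Bartal et al. (2001) obtained a polylogarithmic approximation in metric spaces, and Behsaz et al. (2015) a logarithmic one. To our knowledge, constant factors have so far required a small number of clusters, a restricted geometry, additional clusters, or discarded points. In FL, additional clusters cost communication, and discarded points create bias.

The contribution of this work is a constant-factor approximation for min-sum clustering without these restrictions. The guarantee holds against a linear programming lower bound. This bound also applies to repulsive sampling, so one algorithm answers both questions.

We recall the setting and earlier results in Section 2. In Section 3, we state the main theorem and its consequences for sampling. In Section 4, we solve a version of the problem in which each cluster has a price. In Section 5, we combine two such solutions into one that respects the budget $m$. Section 6 illustrates the results with examples.

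## 2. Related Work

### 2.1 Aggregating sampled updates

Client $i$ owns $n_i\ge 1$ samples and has importance $p_i=n_i/M$, where $M=\sum_i n_i$. The global loss is $\mathcal L=\sum_i p_i\mathcal L_i$. We fix one iteration and a budget $m\le n$, and denote by $\theta_i$ the model that client $i$ would return. Full participation gives $\bar\theta=\sum_i p_i\theta_i$ (McMahan et al., 2017).

A sampling scheme $\mathcal S$ draws random weights $\omega_i$, of which at most $m$ are nonzero, and returns $\theta=\sum_i\omega_i\theta_i$. It is *unbiased* if $\mathbb E[\omega_i]=p_i$ for all $i$. Its variance is

$$\operatorname{Var}(\mathcal S)=\mathbb E\|\theta-\bar\theta\|^2 .$$

For an unbiased scheme and an $L$-smooth loss, the expected excess loss $\mathbb E\,\mathcal L(\theta)-\mathcal L(\bar\theta)$ is at most $\frac L2\operatorname{Var}(\mathcal S)$. For a $\mu$-strongly convex loss, it is at least $\frac\mu2\operatorname{Var}(\mathcal S)$. We therefore compare schemes by their variance.

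### 2.2 Sampling schemes

MD sampling (Li et al., 2020) draws $m$ clients independently from $p$. Clustered sampling (Fraboni et al., 2021) draws them independently from distributions $W_1,\dots,W_m$. The probability $r_{k,i}$ of client $i$ under $W_k$ must satisfy $\sum_k r_{k,i}=mp_i$. In both cases, each draw has weight $1/m$.

Dependent draws that repel each other have also been proposed for variance reduction (Zhang et al., 2019; Bardenet et al., 2021). Let $N_i$ be the number of times client $i$ is drawn. We call a scheme *repulsive* if $\omega_i=N_i/m$ and

$$\sum_i N_i=m,\qquad \mathbb E N_i=mp_i,\qquad \operatorname{Var}(N_i)\le \mathbb E N_i,\qquad \operatorname{Cov}(N_i,N_j)\le0\quad(i\ne j). \tag{1}$$

This class contains MD sampling and every scheme of Fraboni et al. It also contains projection determinantal processes, pivotal sampling and conditional Poisson sampling, whenever their inclusion probabilities are $mp_i$ (see Brändén & Jonasson, 2012, for the last two).

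### 2.3 Min-sum clustering

Let $V$ be a set of $M$ points with a metric $d$, where distinct points may be at distance zero. Fix $q\ge1$ and let $D=d^q$. The values of $D$ are given as rational numbers. A *clustering* $\mathcal C$ is a partition of $V$, and its cost is

$$\operatorname{cost}(\mathcal C)=\sum_{C\in\mathcal C}\operatorname{cost}(C),\qquad \operatorname{cost}(C)=\sum_{\{x,y\}\subseteq C}D(x,y).$$

We denote by $\mathrm{OPT}_m$ the smallest cost of a clustering with at most $m$ clusters. By the triangle inequality and convexity,

$$D(x_0,x_\ell)\le \ell^{\,q-1}\sum_{k=1}^{\ell}D(x_{k-1},x_k). \tag{2}$$

A *star* is a pair $(c,C)$ with $c\in V$ and $C\subseteq V$. Its cost is $\operatorname{st}(c,C)=|C|\sum_{x\in C}D(c,x)$. For nonempty $C$,

$$\operatorname{cost}(C)\le 2^{q-1}\operatorname{st}(c,C)\ \text{ for all } c\in V,\qquad \min_{c\in C}\operatorname{st}(c,C)\le 2\operatorname{cost}(C). \tag{3}$$

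The first inequality follows from (2), and the second by averaging over $c\in C$. For $q=1$, minimizing the total star cost of $m$ clusters is known as *balanced $m$-median*.

### 2.4 Comparison of guarantees

The following results apply to general metrics with $q=1$.

| Reference | Factor | Restriction |
|---|---|---|
| Guttmann-Beck & Hassin (1998) | $2$ | time $M^{O(m)}$ |
| Fernandez de la Vega et al. (2003) | $1+\epsilon$ | fixed $m$ |
| Bartal et al. (2001) | $O(1)$ | uses $O(m)$ clusters |
| Banerjee et al. (2021) | $O_\epsilon(1)$ | discards $\epsilon M$ points |
| Bartal et al. (2001) | $O(\epsilon^{-1}\log^{1+\epsilon}M)$ | none |
| Behsaz et al. (2015) | $O(\log M)$ | none |
| **Theorem 1** | $O(1)$ | **none** |

It is NP-hard to achieve a factor below $1.415$ for metrics (Cohen-Addad et al., 2021), or below $1.056$ for squared Euclidean distances (Karthik et al., 2025). A constant factor is thus the best type of guarantee possible, unless P = NP.

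We follow the plan of Jain & Vazirani (2001) for $k$-median: put a price on clusters, run a primal-dual algorithm, and combine two solutions. Primal-dual algorithms for min-sum clustering appear in Hassin & Or (2010) and Banerjee et al. (2021). The relation between stratified gradient sampling and size-weighted clustering appears in Zhao & Zhang (2014) and Faghri et al. (2020). The new ingredients are the two pruning passes of Algorithm 1 and the interpolation of Algorithm 2.

## 3. Near-optimal clustered sampling

In Section 3.1, we reduce the choice of a clustered scheme to min-sum clustering and state the main theorem. In Section 3.2, we derive the guarantees for sampling.

### 3.1 Definition and main result

A *weighted clustered scheme* consists of $m$ distributions $W_k$ and weights $w_k\ge0$ such that $\sum_k w_kr_{k,i}=p_i$ for all $i$. It draws $l_k\sim W_k$ independently and returns $\sum_k w_k\theta_{l_k}$. Such a scheme is unbiased, and the schemes of Fraboni et al. are those with $w_k=1/m$. By independence,

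$$\operatorname{Var}(\mathcal S)=\sum_{k=1}^m\sum_{i<j}(w_kr_{k,i})(w_kr_{k,j})\,\|\theta_i-\theta_j\|^2 . \tag{4}$$

A *partition scheme* is the special case given by a partition of the clients into at most $m$ groups. From each group, one client is drawn with probability proportional to $p_i$. Its weight is the total importance of the group.

To a federation we associate the min-sum instance with $q=2$ that has $n_i$ points at $\theta_i$ for each $i$.

**Proposition 1.** *The smallest variance of a weighted clustered scheme is $\mathrm{OPT}_m/M^2$. Any clustering $\mathcal C$ with at most $m$ clusters yields, in polynomial time, a partition scheme of variance at most $\operatorname{cost}(\mathcal C)/M^2$.*

*Proof.* Given $\mathcal C=\{C_k\}$, let $w_k=|C_k|/M$, and let $r_{k,i}$ be the fraction of $C_k$ that belongs to client $i$. By (4), this scheme has variance $\operatorname{cost}(\mathcal C)/M^2$. Every partition scheme arises in this way.

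Now take any weighted clustered scheme. Assign each client $i$ independently to group $k$ with probability $w_kr_{k,i}/p_i$. The expected variance of the resulting partition scheme is exactly (4). Fixing the assignments one at a time by conditional expectations gives a partition scheme whose variance is no larger. ∎

We next define the lower bound. For $\alpha\in\mathbb R_{\ge0}^V$, write $\alpha(C)=\sum_{x\in C}\alpha_x$. A pair $(\alpha,\lambda)$ with $\lambda\ge0$ is *feasible* if

$$\alpha(C)\le\lambda+\operatorname{st}(c,C)\qquad\text{for every star }(c,C). \tag{5}$$

Let $\mathrm{LB}_m$ be the supremum of $\alpha(V)-\lambda m$ over all feasible pair choices. Summing (5) over an optimal clustering and using (3) gives $\mathrm{LB}_m\le2\,\mathrm{OPT}_m$.

Our constants depend only on $q$:

$$\gamma_q=2^q(5^{q+1}+2\cdot3^q+1),\qquad \beta_q=2+2^q(2^q+1)+3^{q-1}(2^{q+1}+1),\qquad \Gamma_q=1.01\,\gamma_q(4\beta_q+2).$$

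We have not optimized them. They give $\Gamma_1<3500$ and $\Gamma_2<116000$.

**Theorem 1.** *For every $q\ge1$, a deterministic polynomial-time algorithm takes $(V,D,m)$ and returns a partition $\mathcal C$ of $V$ into at most $m$ clusters with*

$$\operatorname{cost}(\mathcal C)\le\Gamma_q\,\mathrm{LB}_m\le2\Gamma_q\,\mathrm{OPT}_m .$$

By (3), this also gives a constant factor for balanced $m$-median. Theorem 1 follows from Theorems 3 and 4 below by a bisection on $\lambda$, which is carried out in Appendix A.

### 3.2 Improvements provided for client sampling

We denote by $\mathcal S^\star$ the partition scheme obtained from Theorem 1 and Proposition 1. It is computed from the squared distances between updates, in time polynomial in $M$ and in the size of the input.

**Theorem 2.** *The scheme $\mathcal S^\star$ is unbiased and samples at most $m$ clients. Moreover:*

1. *$\operatorname{Var}(\mathcal S^\star)\le2\Gamma_2\operatorname{Var}(\mathcal S)$ for every weighted clustered scheme $\mathcal S$ with $m$ draws.*
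2. *$\operatorname{Var}(\mathcal S^\star)\le4\Gamma_2\operatorname{Var}(\mathcal R)$ for every repulsive scheme $\mathcal R$ with $m$ draws.*

The second comparison can be made to hold for all updates at once.

**Corollary 1.** *For every repulsive scheme $\mathcal R$, there is a distribution over partition schemes with at most $m$ groups whose variance is at most $4\Gamma_2\operatorname{Var}(\mathcal R)$ simultaneously for all $\theta_1,\dots,\theta_n$, in every dimension.*

Any rate of variance decay in $m$ achieved by a repulsive scheme is therefore also achieved by clustered sampling.

In practice, the server does not know the updates $g_i=\theta_i-\theta^t$ relative to the current global model $\theta^t$. It uses proxies $\hat g_i$, such as the last updates received. The guarantee is stable under this replacement if heavy groups receive several draws.

**Proposition 2.** *Compute $\mathcal S^\star$ from the proxies, and let $\varepsilon^2=\sum_ip_i\|g_i-\hat g_i\|^2$. In each group of weight $w_k$, replace the single draw by the average of $\lceil mw_k\rceil$ independent draws. The resulting scheme $\mathcal S'$ is unbiased and uses fewer than $2m$ draws. On the true updates, for every repulsive scheme $\mathcal R$ with $m$ draws,*

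$$\sqrt{\operatorname{Var}(\mathcal S')}\le2\sqrt{\Gamma_2\operatorname{Var}(\mathcal R)}+\big(1+\sqrt{8\Gamma_2}\big)\frac{\varepsilon}{\sqrt m}.$$

These three results are proved in Appendix B.

## 4. Clustering based on a price per cluster

In this section, we replace the budget $m$ by a price $\lambda$ for each cluster, and we read $\alpha_x$ as the payment of point $x$. To recover the budget later, the payments must cover the price of every cluster in full. A constant factor may be lost only on the distances.

A star is *tight* if (5) holds with equality, so that its points pay for it exactly. When two tight stars overlap, opening both spends some payments twice. Merging all overlapping stars can be too costly, because the cost of a cluster is quadratic in its size. Algorithm 1 lets a small star absorb points from larger ones, but only until the payments of the absorbed points cover its remaining overlaps.

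---

**Algorithm 1: Clustering at price $\lambda$**

**Input:** $V$, $D$ and $\lambda>0$.

1. **Growth.** All points start active, with $\alpha=0$. Raise the time $t$, keeping $\alpha_x=t$ for the active points. When a star containing an active point is tight, record it as $(c_r,C_r)$ with its time $t_r$, for $r=1,2,\dots$ Freeze each of its active points $x$ and set $f(x)=r$. Handle ties one at a time. Stop when no point is active.
2. **Forward pass.** For $r=1,2,\dots$, check whether $C_r$ meets a surviving star $C_{r'}$ with $r'<r$ and $|C_{r'}|\le|C_r|$.
   - If it does, discard $r$, and set $h(x)=r'$ for all $x$ with $f(x)=r$.
   - Otherwise $r$ survives, and $h(x)=r$ for these points.
3. **Backward pass.** Visit the surviving indices $r$ in decreasing order. Each open star $s$ carries a set $H_s$ of absorbed points. It *blocks* $r$ if $C_s\cap C_r\neq\emptyset$ and $\alpha(H_s)<2|C_s|t_r$.
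   - If some open star blocks $r$, let $s$ be such a star. Otherwise open $r$, set $H_r=\emptyset$ and let $s=r$.
   - Take the points with $h(x)=r$ that lie in the set $C_{s'}$ of no open star $s'$. Split them into *extra clusters* of exactly $2|C_r|$ points and a *remainder* $G_r$ of fewer than $2|C_r|$ points.
   - Add $G_r$ to $H_s$.

**Output:** the extra clusters, and the sets $C_s\cup H_s$ for open $s$. A point lying in several of these sets is kept in only one, and empty sets are dropped.

---

**Theorem 3.** *Algorithm 1 runs in polynomial time. It returns a clustering $\mathcal C$ and a feasible pair $(\alpha,\lambda)$ such that*

$$\operatorname{cost}(\mathcal C)\le\gamma_q\big(\alpha(V)-\lambda|\mathcal C|\big). \tag{6}$$

*Proof.* The growth phase preserves (5). It ends by time $\lambda$, because the star $(x,\{x\})$ is tight when $\alpha_x=\lambda$. Recorded stars stay tight, and $0<t_1\le t_2\le\cdots$. The index $f(x)$ is that of the first recorded star containing $x$, and $\alpha_x=t_{f(x)}$. We write $\operatorname{st}_r=\operatorname{st}(c_r,C_r)$.

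**Step 1: tight stars.** Let $x\in C_r$. Subtracting (5) for $(c_r,C_r\setminus\{x\})$ from the equality for $(c_r,C_r)$ gives

$$\alpha_x\ge\sum_{y\in C_r}D(c_r,y)+(|C_r|-1)D(c_r,x).$$

Also $\alpha_x\le t_r$. Hence, for every $x\in C_r$,

$$|C_r|\,D(c_r,x)\le\alpha_x,\qquad \sum_{y\in C_r}D(c_r,y)\le\alpha_x,\qquad \lambda\le\alpha(C_r)\le|C_r|\,t_r. \tag{7}$$

Suppose that $z\in C_r\cap C_s$ and $|C_s|\le|C_r|$. The triangle inequality along $x,c_r,z,c_s$ and (7) give, for every $x\in V$,

$$|C_s|^{1/q}\,d(c_s,x)\le|C_r|^{1/q}\,d(c_r,x)+2\alpha_z^{1/q}. \tag{8}$$

**Step 2: the forward pass.** Every point satisfies $h(x)\le f(x)$, and

$$t_{h(x)}\le\alpha_x,\qquad |C_{h(x)}|\,D(c_{h(x)},x)\le3^q\alpha_x. \tag{9}$$

The second inequality follows from (7) if $h(x)=f(x)$. Otherwise it follows from (7) and (8), since a point $z$ common to the two stars has $\alpha_z\le t_{f(x)}=\alpha_x$.

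By construction, the surviving stars satisfy

$$r<s\ \text{ and }\ C_r\cap C_s\ne\emptyset\quad\Longrightarrow\quad|C_s|<|C_r|. \tag{10}$$

**Step 3: the number of clusters.** Let $O$ be the final set of open indices, and let $U=V\setminus\bigcup_{s\in O}C_s$. Every recorded star containing $x$ has index at least $h(x)$. So when the backward pass distributes the points with $h(x)=r$, it has already decided all the stars that contain them. The extra clusters and the sets $H_s$ therefore partition $U$, and the output is a clustering of $V$.

For $s\in O$, call $x\in C_s$ *repeated in $s$* if $x\in C_r$ for some open $r<s$. In that case $s$ did not block $r$. Since $H_s$ only grows,

$$\alpha_x\le t_r\le\frac{\alpha(H_s)}{2|C_s|}.$$

The points repeated in $s$ thus have total payment at most $\alpha(H_s)/2$. Each point of $V\setminus U$ is repeated in all the open stars containing it except one. By tightness,

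$$\lambda|O|+\sum_{s\in O}\operatorname{st}_s=\sum_{s\in O}\alpha(C_s)\le\alpha(V\setminus U)+\frac12\sum_{s\in O}\alpha(H_s).$$

By (9) and (7), an extra cluster $E$ created at index $r$ has $\alpha(E)\ge2|C_r|t_r\ge2\lambda$. Adding the inequality $\lambda\le\alpha(E)/2$ for each extra cluster, we obtain

$$\sum_{s\in O}\operatorname{st}_s+\frac12\alpha(U)\le\alpha(V)-\lambda|\mathcal C|. \tag{11}$$

**Step 4: the cost.** Let $E$ be an extra cluster or a remainder created at index $r$. Since $|E|\le2|C_r|$, inequalities (3) and (9) give

$$\operatorname{cost}(E)\le2^{q-1}\cdot2\cdot3^q\,\alpha(E). \tag{12}$$

Now fix $s\in O$. We claim that

$$|C_s|\,D(c_s,x)\le5^q\alpha_x\qquad\text{for all }x\in H_s. \tag{13}$$

For $x\in G_s$, this follows from (9). Otherwise $x\in G_r$ for some $r<s$ blocked by $s$. A point $z\in C_r\cap C_s$ has $\alpha_z\le t_r\le\alpha_x$. By (10) we may apply (8), and (9) then gives (13).

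If $s$ received no remainder from a blocked star, set $H=G_s$ and $G=\emptyset$. Otherwise let $G=G_r$ be the last such remainder, and set $H=H_s\setminus G$. In the second case, the blocking rule gives

$$\alpha(H)<2|C_s|\,t_r, \tag{14}$$

and every $x\in H_s$ has $h(x)\ge r$, so that $\alpha_x\ge t_r$. In both cases, $|H|<2|C_s|$.

The set $Q=C_s\cup H$ thus has at most $3|C_s|$ points. By (3) and (13),

$$\operatorname{cost}(Q)\le2^{q-1}\cdot3\,\big(\operatorname{st}_s+5^q\alpha(H)\big). \tag{15}$$

It remains to bound the pairs between $Q$ and $G=G_r$, where $G$ may be much larger than $Q$. Take $z\in C_r\cap C_s$. The second inequality of (7) gives $\sum_{y\in C_s}D(c_s,y)\le\alpha_z\le t_r$. By (13) and (14), $\sum_{y\in H}D(c_s,y)\le2\cdot5^qt_r$. Using (2), (13) and $|G|t_r\le\alpha(G)$, we get

$$\begin{aligned}\sum_{x\in G}\sum_{y\in Q}D(x,y)&\le2^{q-1}\Big(|Q|\sum_{x\in G}D(c_s,x)+|G|\sum_{y\in Q}D(c_s,y)\Big)\\&\le2^{q-1}\big(3\cdot5^q+1+2\cdot5^q\big)\,\alpha(G).\end{aligned} \tag{16}$$

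Removing points from a set does not increase its cost. Summing (12), (15) and (16) over the output therefore yields

$$\operatorname{cost}(\mathcal C)\le\frac{\gamma_q}2\Big(\sum_{s\in O}\operatorname{st}_s+\alpha(U)\Big).$$

Together with (11), this proves (6). The running time is derived in Appendix C. ∎

## 5. Clustering based on two given clusterings

As $\lambda$ varies, the number of clusters returned by Algorithm 1 can jump over $m$. We are then left with two clusterings $\mathcal A$ and $\mathcal B$ such that $|\mathcal B|\le m<|\mathcal A|$. In this section, we interpolate between any two such clusterings. We set

$$g=|\mathcal A|-|\mathcal B|,\qquad a=\frac{|\mathcal A|-m}{g},\qquad T=\operatorname{cost}(\mathcal A)+\operatorname{cost}(\mathcal B).$$

The clusters of $\mathcal A$ and $\mathcal B$ can intersect in an arbitrary pattern. We first replace this pattern by a forest.

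The *nodes* are the clusters of $\mathcal A$ and those of $\mathcal B$, regarded as distinct even when they are equal as sets. We order them by size, breaking ties in a fixed way. Each point $x$ lies in two nodes. We call the larger one $F(x)$ and the smaller one $P(x)$. For a node $F$, let $F^-=\{x:F(x)=F\}$.

Every node $F$ with $F^-\ne\emptyset$ selects a *representative* $x_F\in F^-$ and takes $P(x_F)$ as its parent. A parent precedes its child in the order and belongs to the other clustering. The parent relation is therefore a forest in which every edge joins $\mathcal A$ to $\mathcal B$. We enlarge each node $P$ to

$$\widehat P=P\cup\bigcup_{F\text{ child of }P}F^- .$$

**Lemma 1.** *There are representatives for which $\sum_P\operatorname{cost}(\widehat P)\le\beta_qT$.*

*Proof.* Choose the representatives independently and uniformly. For $x\in F^-$, let $u_x$ be the average of $D(x,v)$ over $v\in F^-$. Let $c_F$ minimize $\operatorname{st}(c,F)$. Using $|P(x)|\le|F(x)|$, then (2) and (3), we have

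$$Y:=\sum_{x\in V}|P(x)|\,u_x\le\sum_{F:\,F^-\neq\emptyset}\frac{|F|}{|F^-|}\sum_{x\in F^-}\sum_{v\in F^-}D(x,v)\le2^q\sum_F\operatorname{st}(c_F,F)\le2^{q+1}T.$$

Every pair of points in $\widehat P$ is of one of four types. We bound the total for each type over all nodes $P$.

1. *Both points lie in $P$.* These pairs contribute $T$.
2. *Both points lie in $F^-$ for one child $F$.* Each node has at most one parent, so these pairs contribute at most $T$.
3. *One point lies in $F^-$ for a child $F$, and the other in $P$.* Each $x\in F^-$ is the representative with probability $1/|F^-|$. Applying (2) through $x$ bounds the expected contribution by
$$2^{q-1}\sum_{x\in V}\sum_{y\in P(x)}\big(u_x+D(x,y)\big)\le2^{q-1}(Y+2T).$$
4. *The points lie in $F_1^-$ and $F_2^-$ for two distinct children.* The representatives are $x\in F_1^-$ and $y\in F_2^-$ with probability $1/(|F_1^-||F_2^-|)$, and the parents then agree exactly when $P(x)=P(y)$. Applying (2) through $x$ and $y$ bounds the expected contribution by
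$$3^{q-1}\sum_{\{x,y\}:\,P(x)=P(y)}\big(u_x+D(x,y)+u_y\big)\le3^{q-1}(Y+T).$$

The four bounds add up to at most $\beta_qT$, so some choice of representatives attains this bound. ∎

For $X\subseteq\mathcal A$, let $N(X)\subseteq\mathcal B$ be its set of neighbors in the forest. We call $X$ *reducing* if $|N(X)|<|X|$. Exchanging $X$ for $N(X)$ then saves at least one cluster.

**Lemma 2.** *Any forest whose edges join $\mathcal A$ to $\mathcal B$ contains at least $(|\mathcal A|-|\mathcal B|)/2$ pairwise disjoint reducing sets.*

*Proof.* We use induction on the number of nodes. Root every tree. The *surplus* of a node is the number of $\mathcal A$-nodes minus the number of $\mathcal B$-nodes in its subtree. A *fork* is a $\mathcal B$-node with at least two children of positive surplus.

In a subtree without forks, every $\mathcal A$-node has surplus at most 1 and every $\mathcal B$-node has surplus at most 0. This follows by induction from the leaves.

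If the forest has no fork, at least $|\mathcal A|-|\mathcal B|$ trees must have surplus 1. The $\mathcal A$-nodes of each such tree form a reducing set.

Otherwise, take a deepest fork and two of its children of positive surplus. Both have surplus exactly 1. Let $X$ be the set of $\mathcal A$-nodes in their two subtrees. These subtrees contain $|X|-2$ nodes of $\mathcal B$, and the only other neighbor of $X$ is the fork. Hence $X$ is reducing.

Delete the two subtrees. This lowers $|\mathcal A|-|\mathcal B|$ by 2, and no remaining $\mathcal A$-node loses a neighbor. The reducing sets given by the induction hypothesis are therefore reducing in the original forest, and they are disjoint from $X$. ∎

---

**Algorithm 2: Interpolation between two clusterings**

**Input:** $\mathcal A$, $\mathcal B$ and $m$, with $|\mathcal B|\le m<|\mathcal A|$.

1. If $a>1/2$, return $\mathcal B$.
2. Build the forest of Lemma 1, and find at least $g/2$ disjoint reducing sets by Lemma 2.
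3. Give each point $x$ the charge $\chi_x=\sum_{P:\,x\in\widehat P}\sum_{y\in\widehat P}D(x,y)$. The charge of a reducing set is the total charge of the points in its clusters.
4. Let $X$ be the union of the $|\mathcal A|-m$ reducing sets of smallest charge. Select the nodes in $(\mathcal A\setminus X)\cup N(X)$.
5. A point whose $\mathcal A$-cluster is selected stays there. Any other point $x$ *moves* to $F(x)$ if this node is selected, and to the parent of $F(x)$ otherwise.

**Output:** the resulting nonempty clusters.

---

**Theorem 4.** *Algorithm 2 runs in polynomial time. It returns a clustering $\mathcal C$ with at most $m$ clusters and*

$$\operatorname{cost}(\mathcal C)\le(4\beta_q+2)\big((1-a)\operatorname{cost}(\mathcal A)+a\operatorname{cost}(\mathcal B)\big).$$

*Proof.* The claim is immediate if $a>1/2$. Assume $a\le1/2$. Then $|\mathcal A|-m=ag\le g/2$, so there are enough reducing sets for step 4. They are disjoint, which gives $|N(X)|\le|X|-(|\mathcal A|-m)$. At most $m$ nodes are therefore selected.

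Every edge of the forest has a selected endpoint: if its $\mathcal A$-endpoint is in $X$, the other one is in $N(X)$. For every point $x$, the node $F(x)$ has a parent, since $x\in F(x)^-$. Step 5 thus assigns $x$ to a selected node $P$, and $x\in\widehat P$.

If two points share a final cluster and neither has moved, they share a cluster of $\mathcal A$. Every other pair in a final cluster is counted in the charge of a moved point.

By Lemma 1, all the charges add up to at most $2\beta_qT$. Step 4 takes the $ag$ cheapest among at least $g/2$ disjoint sets. The moved points therefore carry at most a fraction $2a$ of the total charge, and

$$\operatorname{cost}(\mathcal C)\le\operatorname{cost}(\mathcal A)+4a\beta_q\big(\operatorname{cost}(\mathcal A)+\operatorname{cost}(\mathcal B)\big).$$

The claim follows from $1\le2(1-a)$ and $a\le1-a$. The running time is derived in Appendix C. ∎

## 6. Examples

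We report no experiments. Three explicit instances show the scope of the results.

**Unequal weights can remove all the variance.** Suppose the clients form $m$ groups with identical updates within each group, and the $m$ distinct updates are affinely independent. Then $\mathrm{OPT}_m=0$, so $\mathcal S^\star$ has zero variance. An equal-weight scheme gives each group a multiple of $1/m$. Its variance is positive unless the importance of every group is such a multiple.

**Merging whole clusters cannot replace Algorithm 2.** Let $q=1$. Place four groups $V_1,\dots,V_4$ of coincident points on a line, with sizes $1,R,R^2,R^3$ and consecutive gaps $R^{-1},R^{-3},R^{-5}$. The clustering $\{V_1,\,V_2\cup V_3,\,V_4\}$ has cost 1, and $\{V_1\cup V_2,\,V_3\cup V_4\}$ has cost 2. Yet merging any two clusters of the first one costs at least $R$.

**Repulsion is needed in Theorem 2.** Take $m=2$ and four clients of equal importance, with updates $\pm e_1$ and $\pm e_2$ in the plane. Drawing one of the two opposite pairs at random is unbiased and has zero variance, while $\mathrm{OPT}_2>0$. This scheme is not repulsive, because opposite clients are positively correlated.

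## 7. Discussion and conclusion

We gave a constant-factor approximation for min-sum clustering with an arbitrary number of clusters, for metrics and for their fixed powers. For client selection, it yields a partition scheme that competes on every instance with all clustered schemes and all equal-weight repulsive schemes of the same budget.

The result concerns approximability. Its constants are far above the known hardness thresholds and are too large to predict practical performance. The running time is polynomial in the total number of samples $M$, and one may take $M=n$ when the clients have equal importance. The comparison does not cover positively correlated schemes, or importance sampling with weights that do not sum to one.

Our scheme also lets the cluster weights differ. Requiring each weight to be exactly $1/m$ gives a clustering problem with hard capacities, for which we do not obtain a constant factor. That problem and the reduction of the constants are natural next steps.

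## A. Proof of Theorem 1

If the points occupy at most $m$ distinct locations, we return a clustering of cost zero. Otherwise, let $D_{\min}$ and $D_{\max}$ be the smallest positive value and the largest value of $D$.

We first show that $\mathrm{LB}_m\ge D_{\min}$. Choose $m+1$ points at distinct locations. Set $\lambda=D_{\min}$, with $\alpha_x=D_{\min}$ on the chosen points and $\alpha_x=0$ elsewhere. A star containing $\ell\geq 1$ chosen points has cost at least $(\ell-1)D_{\min}$, since at most one of them is at distance zero from its center. The pair is thus feasible, and $\alpha(V)-\lambda m=D_{\min}$.

We now maintain prices $\lambda_A<\lambda_B$ and clusterings $\mathcal A,\mathcal B$ with $|\mathcal B|\le m<|\mathcal A|$. Each clustering satisfies (6) for a feasible pair at its own price.

- Initially, $\lambda_A=0$ and $\mathcal A$ consists of all the singletons. It satisfies (6) with $\alpha=0$.
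- Initially, $\lambda_B=2M^2D_{\max}$ and $\mathcal B$ is the output of Algorithm 1. By (6) and (5), $\lambda_B|\mathcal B|\le\alpha(V)\le\lambda_B+M^2D_{\max}$, so $|\mathcal B|=1$.

At each step, we run Algorithm 1 at the midpoint of the two prices. Its output replaces $\mathcal A$ if it has more than $m$ clusters, and replaces $\mathcal B$ otherwise. After polynomially many steps, $\lambda_B-\lambda_A\le D_{\min}/(100m)$.

By (6) and the definition of $\mathrm{LB}_m$,

$$\operatorname{cost}(\mathcal A)\le\gamma_q\big(\mathrm{LB}_m-\lambda_A(|\mathcal A|-m)\big),\qquad \operatorname{cost}(\mathcal B)\le\gamma_q\big(\mathrm{LB}_m+\lambda_B(m-|\mathcal B|)\big).$$

With $a$ as in Section 5, we have $(1-a)(|\mathcal A|-m)=a(m-|\mathcal B|)\le m$. Hence

$$(1-a)\operatorname{cost}(\mathcal A)+a\operatorname{cost}(\mathcal B)\le\gamma_q\big(\mathrm{LB}_m+m(\lambda_B-\lambda_A)\big)\le1.01\,\gamma_q\,\mathrm{LB}_m .$$

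Applying Theorem 4 to $\mathcal A$ and $\mathcal B$ completes the proof. ∎

## B. Repulsive and clustered sampling comparison

### B.1 Proof of Theorem 2

Theorem 1 and Proposition 1 give $\operatorname{Var}(\mathcal S^\star)\le\Gamma_2\,\mathrm{LB}_m/M^2$. Part 1 follows from $\mathrm{LB}_m\le2\,\mathrm{OPT}_m$. For part 2, it suffices to show that $\mathrm{LB}_m\le4M^2\operatorname{Var}(\mathcal R)$.

Define the symmetric matrix

$$z_{ij}=1-\frac{\mathbb E\big[N_i(N_j-\mathbf 1_{i=j})\big]}{m^2p_ip_j}.$$

By (1), $0\le z_{ij}\le1$ and $\sum_jp_jz_{ij}=1/m$. The rows of the covariance matrix of $N$ sum to zero, so

$$\operatorname{Var}(\mathcal R)=-\frac1{m^2}\sum_{i<j}\operatorname{Cov}(N_i,N_j)\|\theta_i-\theta_j\|^2=\sum_{i<j}p_ip_jz_{ij}\|\theta_i-\theta_j\|^2. \tag{17}$$

For points $c,y\in V$ belonging to clients $i,j$, set $z_{cy}=z_{ij}$. Every row and column of this $M\times M$ matrix sums to $M/m$. By (17), $\sum_{c,y}z_{cy}D(c,y)=2M^2\operatorname{Var}(\mathcal R)$.

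Let $\ell=\lceil M/m\rceil\le2M/m$. The polytope $\{v\in[0,1]^V:\sum_yv_y\le\ell\}$ has integral vertices. Each row of $z$ is therefore a convex combination of indicators of sets of size at most $\ell$. For a feasible pair $(\alpha,\lambda)$, averaging (5) over these sets with center $c$ gives

$$\sum_yz_{cy}\alpha_y\le\lambda+\frac{2M}m\sum_yz_{cy}D(c,y).$$

Summing over $c$ and multiplying by $m/M$ yields $\alpha(V)-\lambda m\le4M^2\operatorname{Var}(\mathcal R)$. ∎

### B.2 Proof of Corollary 1

Let $\Sigma_{\mathcal S}$ be the covariance matrix of the weights of an unbiased scheme. Then $\operatorname{Var}(\mathcal S)=\langle K,\Sigma_{\mathcal S}\rangle$, where $K$ is the Gram matrix of the $\theta_i$.

By Theorem 2, for every positive semidefinite $K$ of trace one, some partition scheme satisfies $\langle K,\Sigma_{\mathcal S}-4\Gamma_2\Sigma_{\mathcal R}\rangle\le0$. Here rationality of the input is not needed, as it was used only for the running time.

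These matrices $K$ form a compact convex set, and there are finitely many partition schemes. By the minimax theorem, one mixture of partition schemes satisfies the inequality for all $K$. All partition schemes have mean weights $p$, so the covariance of the mixture is the mixture of their covariances. ∎

### B.3 Proof of Proposition 2

The scheme is unbiased, and $\sum_k\lceil mw_k\rceil<2m$. For any unbiased scheme, $\sqrt{\operatorname{Var}}$ is a seminorm of the family of updates. Let $e_i=g_i-\hat g_i$.

On the errors $e$, independence bounds the variance of $\mathcal S'$ by

$$\sum_k\frac{w_k^2}{\lceil mw_k\rceil}\sum_ir_{k,i}\|e_i\|^2\le\frac{\varepsilon^2}m .$$

By (17) and $\sum_jp_jz_{ij}=1/m$, the variance of $\mathcal R$ on $e$ is at most $2\varepsilon^2/m$.

On the proxies $\hat g$, the variance of $\mathcal S'$ is at most that of $\mathcal S^\star$, and hence at most $4\Gamma_2$ times that of $\mathcal R$. Applying the triangle inequality once for $\mathcal S'$ and once for $\mathcal R$ gives the result. ∎

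## C. Complexity of Algorithms 1 and 2

### C.1 Algorithm 1

Each recorded star freezes at least one point, so there are at most $M$ of them. To find the next one, we enumerate its center $c$, its size $\ell$ and its number $b\ge1$ of active points. Such a star $(c,C)$ becomes tight at time

$$\frac1b\Big(\lambda+\sum_{x\in C\text{ active}}\ell D(c,x)-\sum_{x\in C\text{ frozen}}\big(\alpha_x-\ell D(c,x)\big)\Big).$$

This time is minimized by the $b$ active points nearest to $c$, together with the $\ell-b$ frozen points with the largest values of $\alpha_x-\ell D(c,x)$. Both sets are found by sorting. The next event is the minimum over the at most $M^3$ triples.

All times are at most $\lambda$, and each event multiplies a common denominator of the numbers involved by at most $M$. Their bit lengths therefore stay polynomial. The two passes use polynomially many set operations and comparisons.

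### C.2 Algorithm 2

The sum of the four contributions in the proof of Lemma 1 bounds $\sum_P\operatorname{cost}(\widehat P)$ and has expectation at most $\beta_qT$. It has polynomially many terms, each depending on at most two representatives. Its conditional expectations can thus be computed exactly in polynomial time.

We fix the representatives one at a time without increasing the conditional expectation, which gives the forest deterministically. The proof of Lemma 2 is a greedy procedure on at most $2M$ nodes. The remaining steps consist of summing and sorting the charges.
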